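\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\TV{d_{\mathrm{TV}}}
\def\KL{\mathrm{KL}}
\def\poly{\mathrm{poly}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Volume-Preserving Generators Have Small Encoders\\ up to Noise $d^{-1/4}$, and No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder needs an encoder that can represent the posterior of its generator. Pareek and Risteski showed that a smooth bi-Lipschitz generator on $\R^d$ has a polynomial-size encoder when the observation noise is below roughly $d^{-3/2}$, and that a non-invertible generator may have none. How much noise can the positive result tolerate?

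We show that the answer depends on how the generator distorts volume. For volume-preserving generators, small encoders exist up to noise of order $d^{-1/4}$. If one-way functions exist, this exponent is optimal: we construct an additive coupling flow, with distortion $1+o(1)$ and an explicit inverse, for which every efficient encoder at noise $d^{-1/4+\eta}$ has total variation error $1-o(1)$ on almost all observations. More generally, if the first two derivatives of the log-determinant of the Jacobian are bounded by $\Lambda\le d$, the critical noise is $(\sqrt d+\Lambda)^{-1/2}$, up to arbitrarily small powers of $d$.
\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) \cite{KW} generates data as $x=G(z)+\beta\xi$, where $z$ and $\xi$ are standard Gaussians. It is trained together with an encoder, whose task is to approximate the posterior $p(z|x)$. Pareek and Risteski \cite{PR} asked how large the encoder must be. They proved that a polynomial blow-up over the size of $G$ suffices if $G$ is smooth and strongly invertible and $\beta$ is at most about $d^{-3/2}$. They also gave a hard generator, which discards everything but the signs of its input.

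These results leave open what happens to an invertible generator at larger noise. The most favorable case is an additive coupling flow \cite{NICE}: every layer can be inverted exactly, volume is preserved, and the density of $G(z)$ is explicit.

{\bf Question:} \emph{If a generator is well conditioned and easy to invert, how much noise does it take to make inference hard?}

We find the critical exponent. It is $1/4$ for volume-preserving generators, and it moves continuously to $1/2$ as the Jacobian determinant is allowed to vary faster. Above the critical noise, the failure is as strong as it can be: for a typical observation, the output of any efficient encoder is nearly singular with respect to the posterior.

The main work is the lower bound. We construct a near-isometry that moves a few latent coordinates into a rapidly oscillating statistic of the others. The map loses no information, but a small amount of noise erases that statistic. The vacated coordinates are left close to zero, so they can display a one-way function of the erased ones. In this way a noisy invertible generator simulates a non-invertible one.

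\section{Our Results}

{\bf Setup:} We take independent $z,\xi\sim\N(0,I_d)$ and observe $x=G(z)+\beta\xi$. The generator $G:\R^d\to\R^d$ is a neural network with activations from a fixed finite set of smooth functions. Its size is its number of parameters, and $J_G$ is its Jacobian. Norms of matrices and tensors are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Our first assumption collects the three assumptions of \cite{PR}.

\begin{assumption}[Strong invertibility, smoothness, centering]\label{as:inv}
$G$ is a bijection with $G(0)=0$, and for all $z,z'$,
\[ m\|z-z'\|\le\|G(z)-G(z')\|\le M\|z-z'\|,\qquad \|\nabla^2G(z)\|\le M_2,\qquad \|\nabla^3G(z)\|\le M_3 .\]
\end{assumption}

\begin{assumption}[Volume distortion]\label{as:vol}
The function $V=\log|\det J_G|$ satisfies $\|\nabla V\|\le\Lambda$ and $\|\nabla^2V\|\le\Lambda$ everywhere.
\end{assumption}

{\bf Remark 1:} Volume-preserving maps have $\Lambda=0$. At the other extreme, the identity $\partial_eV=\tr(J_G^{-1}\partial_eJ_G)$ shows that Assumption \ref{as:inv} always implies Assumption \ref{as:vol} with
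\begin{equation}\label{eq:auto}
\Lambda=d\,(M_2/m+M_3/m+M_2^2/m^2).
\end{equation}

\subsection{Upper bounds below the critical noise}

We use the same kind of encoder as \cite{PR}.

\begin{definition}[Deep latent Gaussian encoder]
This is a Markov chain with transitions $y_i\sim\N(E_i(y_{i-1},x),\beta_i^2I)$, where the $E_i$ are neural networks. The law of its last state is $q(z|x)$, and its size is the total size of the $E_i$.
\end{definition}

\begin{theorem}[Small noise]\label{thm:up}
Let $G$ have size $N$ and satisfy Assumptions \ref{as:inv} and \ref{as:vol}. There is $c=c(m,M,M_2,M_3)>0$ such that for all
\[ \beta\le c\,(\sqrt d+\Lambda)^{-1/2}\qquad\text{and}\qquad e^{-d}\le\epsilon\le 1/2, \]
some deep latent Gaussian encoder of size $N\cdot\poly(d,1/\beta,1/\epsilon)$ satisfies $\TV(q(z|x),p(z|x))\le\epsilon$ with probability $1-e^{-\Omega(d)}$ over $x$. It uses the activations of $G$, their first two derivatives, and the square.
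\end{theorem}

{\bf Remark 2:} Theorem 1 of \cite{PR} requires $\beta=O(d^{-3/2}/\sqrt{\log(d/\epsilon)})$. The range above is $\beta\le cd^{-1/4}$ for volume-preserving maps. By \eqref{eq:auto}, it always reaches order $d^{-1/2}$.

\subsection{Lower bounds above the critical noise}

Our hardness assumption is implied by the one-way permutations assumed in \cite{PR}.

\begin{conjecture}[One-way functions]\label{conj}
There are functions $f:\{\pm1\}^n\to\{\pm1\}^n$ with circuits of size $\poly(n)$ such that any family of polynomial-size circuits, given $f(s)$ for uniform $s$, finds a preimage with probability $o(1)$.
\end{conjecture}

\begin{definition}[Efficient encoder]
A family of conditional laws $q(z|x)$ is \emph{efficient} if there are randomized Boolean circuits of size $\poly(d)$, reading $x$ to $\poly(d)$ bits, whose output can be coupled to lie within $1/d$ of a sample from $q(z|x)$ with probability $1-o(1)$. Here $x$ is drawn from the model.
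\end{definition}

This covers any polynomial-size architecture that can be evaluated with polynomially many bits of precision.

\begin{theorem}[Main, large noise]\label{thm:low}
Assume Conjecture \ref{conj} and fix $0<\eta<1/8$. In each case below there are generators of size $\poly(d)$, satisfying Assumption \ref{as:inv} with $m,M=1\pm o(1)$ and $M_2,M_3=o(1)$, such that every efficient encoder has
\[ \E_x\,\TV\big(q(z|x),p(z|x)\big)=1-o(1) \]
for every sequence $\beta=\beta(d)$ in the stated range.
\begin{enumerate}
\item[(a)] $G$ is a composition of additive coupling layers, so that $\Lambda=0$, and $d^{-1/4+\eta}\le\beta\le d^{-\eta}$.
\item[(b)] For any fixed $a\in(1/2,1]$: $\Lambda\le d^{a}$, and $d^{-a/2+\eta}\le\beta\le d^{-\eta}$.
\end{enumerate}
\end{theorem}

Thus the exponent in Theorem \ref{thm:up} is optimal for $\Lambda=0$ and for every $\Lambda=d^a$ with $a\le1$.

{\bf Remark 3:} An additive coupling layer adds to some coordinates a function of the others. In case (a), reversing the layers gives an exact polynomial-size network for $G^{-1}$. Remark 3 of \cite{PR} observes that layerwise invertibility makes inference easy as $\beta\to0$. Theorem \ref{thm:low} shows that this can fail at polynomially small noise.

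{\bf Remark 4:} The upper bound holds for all but exponentially few observations. The lower bound rules out even error $0.99$ on $1\%$ of them. So the critical exponent is the same for every notion of success between these two.

\section{Related Work}

On the modeling side, additive couplings were introduced in \cite{NICE}. Lee, Pabbaraju, Sevekari and Risteski \cite{LPSR} approximate log-concave distributions by well-conditioned coupling flows, using Gaussian padding and the simulation of a differential equation. We use both devices, but to produce a hard instance.

On the complexity side, the closest work is \cite{PR}, whose model we adopt. We also follow it in simulating Langevin dynamics by an encoder, and in applying a one-way function to the signs of the latents. Its hard generator is discontinuous and many-to-one. The results of \cite{Lei,KH} concern the difficulty of inverting a generator, which is absent in our example. Gupta et al.\ \cite{Gupta} derive hardness of posterior sampling from one-way functions, for measurements that omit coordinates. Montanari and Vu \cite{MV} study distributions that are easy to sample and conjecturally hard to denoise. In our setting every coordinate is observed with the same small noise, the clean distribution is a near-isometric image of a Gaussian, and the hypothesis is an arbitrary one-way function.

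Several tools are borrowed. The log-concavity of a narrow Gaussian tilt also underlies proximal samplers \cite{LST}. Our oscillating statistic consists of random Fourier features \cite{RR}, and its erasure is a second-moment argument in the spirit of soft covering \cite{Wyner}. Turning a rotation off on a logarithmic scale goes back to John \cite{John}. Splitting a divergence-free field into planar fields is a classical way to discretize it while preserving volume \cite{FS}.

\section{Proof Overview}

\subsection{Overview of Theorem \ref{thm:up}}

We sample $y=G(z)$ and invert $G$ at the end. In the variable $y$, the likelihood is exactly Gaussian and contributes curvature $1/\beta^2$ to the negative log-posterior. The prior has two sources of curvature. The term $\|G^{-1}(y)\|^2/2$ contributes $O(\sqrt d)$, because a typical latent has norm $\sqrt d$. The determinant contributes $O(\Lambda)$. When $1/\beta^2$ dominates both, the posterior is strongly log-concave where its mass lies.

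\subsection{Overview of Theorem \ref{thm:low}}

Split the latent as $z=(u,w,v)\in\R^n\times\R^k\times\R^D$, with $n$ a small power of $k$. The secret is $\sgn u$. There are four steps.
\begin{enumerate}
\item We build $\phi:\R^k\to\R^n$ whose coordinates typically have almost orthonormal gradients, but values only slightly above $k^{-1/2}$. A quarter turn in the variables $(u,\phi(w))$ is then almost an isometry. It stores $u$ in $\phi(w)$ and leaves the first block near zero.
\item This turn displaces $w$ in a direction that varies quickly with $w$. Noise slightly above $k^{-1/2}$ averages over many unrelated directions, so the noisy second block looks Gaussian whatever $u$ is.
\item The turn changes log-volume by $O(k)$. We cancel the change by spreading it over the $D$ coordinates of $v$. This moves $v$ by $O(k/\sqrt D)$, which is harmless when $k\ll\sqrt D$. So $k$ can be almost $\sqrt d$, and the noise almost $d^{-1/4}$.
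\item We implement the motion by coupling layers, and write $f(\sgn u)$ into the first block.
\end{enumerate}
The observation is then statistically close to a noisy copy of $f(\sgn u)$ followed by independent Gaussians. A posterior sample would reveal a preimage.

Throughout, $\chi:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\section{Main ingredients: Theorem \ref{thm:up}}

In this section and Appendix \ref{app:up}, constants may depend on $m,M,M_2,M_3$. By \eqref{eq:auto} we may assume $\Lambda=O(d)$. Fix $x$ with $\|x\|\le C\sqrt d$, which holds with probability $1-e^{-\Omega(d)}$. Let $H=G^{-1}$, and let $\mathcal B$ be the ball of radius $\sqrt d$ about $x$. The posterior of $y=G(z)$ is
\[ \nu(y)\propto\exp\Big(-\frac{\|y-x\|^2}{2\beta^2}-W(y)\Big),\qquad W(y)=\tfrac12\|H(y)\|^2+V(H(y)). \]

\subsection{Part 1: Log-concavity in the observation space}

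\begin{lemma}\label{lem:convex}
There is $\tilde W$, equal to $W-W(x)$ on $\mathcal B$, with $\|\nabla\tilde W\|,\|\nabla^2\tilde W\|\le1/(2\beta^2)$ everywhere. If $\tilde\nu$ is defined like $\nu$ with $\tilde W$ in place of $W$, then both $\nu$ and $\tilde\nu$ put mass at most $e^{-5d}$ outside $\mathcal B$. Moreover $\E_\nu\|y-x\|=O(\sqrt d)$.
\end{lemma}

\subsection{Part 2: Mixing of the Langevin chain}

\begin{lemma}\label{lem:mix}
Let $h=\epsilon^2/(10^4d)$, $y_0\sim\N(x,\beta^2I)$, and
\[ y_{t+1}=y_t-h(y_t-x)-h\beta^2\nabla\tilde W(y_t)+\sqrt{2h}\,\beta\xi_t,\qquad \xi_t\sim\N(0,I). \]
For some $T=O(h^{-1}\log(1/\beta\epsilon))$, the law of $y_T$ is within $\epsilon/4$ of $\nu$ in total variation, and the chain leaves $\mathcal B$ by time $T$ with probability at most $\epsilon/8$.
\end{lemma}

\subsection{Part 3: Computing the drift}

\begin{lemma}\label{lem:drift}
Networks of size $N\cdot\poly(d,1/\varrho)$ approximate $H$ and $\nabla W$ on $\mathcal B$ to any accuracy $\varrho\in(0,1)$.
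\end{lemma}

These lemmas and Theorem \ref{thm:up} are proved in Appendix \ref{app:up}.

\section{Main ingredients: Theorem \ref{thm:low}}

Put $\delta=\eta/3$. Let $k=\lfloor d^{1/2-\delta}\rfloor$ in case (a) and $k=\lfloor d^a/2\rfloor$ in case (b). Set
\[ \lambda=k^{-\delta},\qquad\beta_0=k^{-1/2+2\delta},\qquad r=\lceil6/\delta\rceil,\qquad n=\lfloor k^\gamma\rfloor,\qquad D=d-n-k. \]
For large $d$, every $\beta$ in the theorem is at least $\beta_0$. The letter $P$ denotes a quantity, changing from line to line, that for large $d$ is at most $n^C$ with an \emph{absolute} exponent $C$. It absorbs powers of $\log k$ and constants depending on $\eta$. Finitely many such bounds occur, and we fix $\gamma>0$ so small that all of them are at most $k^{\delta/2}$.

\subsection{Part 1: Rotating the secret into an oscillating statistic}

For sign vectors $\omega_1,\dots,\omega_S\in\{\pm1\}^k$ and independent standard Gaussians $g_{ij},g'_{ij}$, define
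\[ \phi_i(w)=\frac1{\lambda\sqrt{kS}}\sum_{j=1}^S\Big(g_{ij}\cos(\lambda\langle\omega_j,w\rangle)+g'_{ij}\sin(\lambda\langle\omega_j,w\rangle)\Big),\qquad i\le n. \]
This is a stationary Gaussian field with independent coordinates. Its coefficients will eventually be fixed as weights. Call $w,w'$ \emph{separated} if at least $k/5$ coordinates of $w-w'$ have absolute value in $[\beta_0,2\beta_0]$.

\begin{lemma}[The field]\label{lem:field}
For every constant $B\ge2r+2$, one can choose $S=\poly(k)$ sign vectors so that:
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, $\sup_w\|\nabla^j\phi_i(w)\|=O(\lambda^{j-1}\sqrt{\log k})$ for all $i\le n$ and $1\le j\le r+1$.
\item[(ii)] $\phi_i(w)$ has variance $1/(\lambda^2k)$. The covariance $\Sigma$ of $\nabla\phi_i(w)$ has trace $1$ and $\|\Sigma\|_F=O(k^{-1/2})$.
\item[(iii)] At separated points $w,w'$, any two partial derivatives of $\phi$ of orders at most $r$, one at each point, have covariance at most $2k^{-B}$ in absolute value.
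\end{enumerate}
\end{lemma}

We call $\phi$ \emph{regular} if the bounds in (i) hold. For $u,b\in\R^n$ and $A\in\R^{n\times k}$, let
\[ c_1(u,b)=\chi\Big(\frac{\log(1+\|u\|^2+\|b\|^2)}{2\log n}\Big),\qquad c_2(A)=\chi\big(n^2\|AA^\top-I\|_F^2\big), \]
\[ \Xi(u,b,A)=c_1(u,b)\,c_2(A)\,\big(-b,\ A^\top(AA^\top)^{-1}u\big), \]
with $\Xi=0$ where $c_2=0$. Our rotation is the flow of the vector field
\[ X(u,w)=\Xi\big(u,\phi(w),J_\phi(w)\big). \]
Write $(u^+,w^+)$ for the image of $(u,w)$ under this flow at time $\pi/2$.

\begin{lemma}[Exchange]\label{lem:swap}
Always $\|X\|\le2n^2$. For regular $\phi$ we have, uniformly in space, $\|J_X\|\le2$, $\|J_X+J_X^\top\|=o(1)$, and $\|\nabla^jX\|=o(1)$ for $2\le j\le6$. For each $w$ and each $\|u\|\le2\sqrt n$, with probability $1-o(1)$ over $\phi$,
\[ \|u^+\|=o(\beta_0),\qquad\phi(w^+)=u,\qquad\|w^+-w-J_\phi(w)^\top u\|=o(1). \]
These estimates are uniform in $u$ and $w$.
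\end{lemma}

Both lemmas are proved in Appendix \ref{app:swap}.

\subsection{Part 2: Noise erases the secret}

Although $w^+$ determines $u$, its noisy version does not, even for an observer who knows $\phi$. The proof is in Appendix \ref{app:erase}.

\begin{lemma}[Erasure]\label{lem:erase}
Let $B$ be a sufficiently large constant, and let $w,\xi\sim\N(0,I_k)$ be independent. Uniformly over $\|u\|\le2\sqrt n$,
\[ \E_\phi\,\TV\Big(\mathrm{Law}(w^++\beta_0\xi\mid u,\phi),\ \N(0,(1+\beta_0^2)I)\Big)=o(1). \]
\end{lemma}

\subsection{Part 3: Restoring the volume}

Write $\zeta=(u,w)$ and $\zeta^+=(u^+,w^+)$. In case (b), let $Y(\zeta,v)=(X(\zeta),0)$. In case (a), let
\[ Y(\zeta,v)=\Big(\kappa(v)X(\zeta),\ -\frac{\sqrt e}{D}\,(\dv X)(\zeta)\,\sin v\Big),\qquad\kappa(v)=\frac{\sqrt e}{D}\sum_{i=1}^D\cos v_i, \]
where the sine acts coordinatewise. Then $\dv Y=\kappa\dv X-\kappa\dv X=0$, and $\E\,\kappa(v)=1$ for Gaussian $v$.

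\begin{lemma}[Compensation]\label{lem:lift}
In case (a), let $\phi$ be regular. Then $\|Y\|\le P$, $\|J_Y\|=O(1)$, and $\|J_Y+J_Y^\top\|$, $\|\nabla^2Y\|$, $\|\nabla^3Y\|$ are $o(1)$. There is a scalar $\theta(\zeta)$ such that, uniformly in $\zeta$, for $v\sim\N(0,I_D)$:
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the time-$\pi/2$ flow of $Y$ sends $(\zeta,v)$ to within $o(\beta_0)$ of $(\zeta^+,\,v+\theta(\zeta)\sin v)$.
\item[(ii)] The law of $v+\theta(\zeta)\sin v$ is within $o(1)$ of $\N(0,I_D)$ in total variation.
\end{enumerate}
\end{lemma}

\subsection{Part 4: Simulation by invertible layers}

\begin{lemma}[Simulation]\label{lem:sim}
For regular $\phi$, there is a bijective network $\Phi$ of size $\poly(d)$ that is everywhere within $O(d^{-2})$ of the time-$\pi/2$ flow of $Y$. The singular values of its Jacobian are $1\pm o(1)$, and its second and third derivatives are $o(1)$. In case (a) it is a composition of additive coupling layers. In case (b) it acts only on $\zeta$.
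\end{lemma}

Lemmas \ref{lem:lift} and \ref{lem:sim} are proved in Appendix \ref{app:sim}. The generator is $\Phi$ followed by a coupling layer that reads $u=\phi(w^+)$ and adds a small multiple of $f(\sgn u)$ to the first block. Appendix \ref{app:low} completes the proof.

\section{Conclusion}

Under one-way functions, strong invertibility guarantees small encoders only up to a critical noise, whose exponent is set by the variation of the Jacobian determinant. Beyond that point, near-isometry, exact volume preservation and an explicit inverse together give no guarantee, even for typical observations.

Our bounds differ by an arbitrarily small power of $d$, and we do not know what happens at a large constant multiple of the critical noise. The hard generators also have polynomial depth. It would be interesting to know whether a constant number of well-conditioned coupling layers can tolerate more noise.

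\appendix

\section{Proof of Theorem \ref{thm:up}: Upper bound}\label{app:up}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We have $\|J_H\|\le1/m$ and $\|\nabla^2H\|\le M_2/m^3$. With the derivatives of $V$ evaluated at $H(y)$,
\[ \nabla W=J_H^\top(H+\nabla V),\qquad\nabla^2W=J_H^\top(I+\nabla^2V)J_H+\langle H+\nabla V,\nabla^2H\rangle. \]
Put $\Gamma=\sqrt d+\Lambda$ and $t=\|y-x\|$. Both expressions have norm $O(\Gamma+t)$, so $|W(y)-W(x)|=O(\Gamma t+t^2)$. Define $\tilde W=\chi(t^2/d)(W-W(x))$. The cutoff is supported on $t\le\sqrt{2d}$, and has gradient $O(d^{-1/2})$ and Hessian $O(d^{-1})$. Hence the first two derivatives of $\tilde W$ are $O(\Gamma)$, which is at most $1/(2\beta^2)$ for small $c$.

For small $c$ we also have $|\tilde W|\le|W-W(x)|\le(1+t^2)/(32\beta^2)$. Under either measure, the mass outside $\mathcal B$ is therefore at most
\[ e^{1/(16\beta^2)}\,\frac{\int_{t>\sqrt d}e^{-t^2/(4\beta^2)}dy}{\int e^{-t^2/\beta^2}dy}\le8^{d/2}e^{-d/(16\beta^2)}\le e^{-5d}. \]
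The same estimate with a factor $t$ in the numerator bounds the first moment.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
We use \cite[Theorem 1]{VW}. If a target on $\R^d$ satisfies a log-Sobolev inequality with constant $\mu$ and its potential has $L$-Lipschitz gradient, then the Langevin chain with step $s\le\mu/(4L^2)$ satisfies
\[ \KL_T\le e^{-\mu sT}\KL_0+8sdL^2/\mu, \]
where $\KL_t$ is the relative entropy of the $t$-th iterate with respect to the target.

By strong log-concavity, this applies to $\tilde\nu$ with $\mu=1/(2\beta^2)$, $L=3/(2\beta^2)$ and $s=h\beta^2$. The log-Sobolev inequality gives $\KL_0\le\beta^2\sup\|\nabla\tilde W\|^2\le\beta^{-2}$. Thus $\KL_T\le e^{-hT/2}\beta^{-2}+36hd\le\epsilon^2/200$ for suitable $T$. Pinsker's inequality and $\TV(\nu,\tilde\nu)\le2e^{-5d}$ give the first claim.

Unrolling the recursion writes $y_t-x$ as a centered Gaussian with covariance at most $2\beta^2I$, plus a vector of norm at most $\beta^2\sup\|\nabla\tilde W\|\le1/2$. So the exit probability is at most $(T+1)e^{-\Omega(d/\beta^2)}$. This is at most $\epsilon/8$, since $\epsilon\ge e^{-d}$ and $c$ is small.
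\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
The square activation implements multiplication. Backpropagation therefore gives networks of size $N\cdot\poly(d)$ for $J_G$ and $\nabla^2G$.

The function $\ell(z)=\frac12\|G(z)-y\|^2$ satisfies $\|\nabla\ell\|^2\ge2m^2\ell$ and $\|\nabla^2\ell\|\le M^2+M_2\sqrt{2\ell}$. Also $\ell(0)=O(d)$ for $y\in\mathcal B$. Run gradient descent from $0$ with step a small constant times $d^{-1/2}$. Along a step the residual at most doubles, so the Hessian stays $O(\sqrt d)$ and the step multiplies $\ell$ by at most $1-\Omega(d^{-1/2})$. This approximates $H(y)$.

At $z=H(y)$, with $J=J_G(z)$, we have
\[ \nabla W=J^{-\top}(z+\nabla V),\qquad\partial_iV=\tr(J^{-1}\partial_iJ),\qquad J^{-1}=M^{-2}\sum_{j\ge0}(I-J^\top J/M^2)^jJ^\top. \]
The series converges geometrically, and the first expression is $\poly(d)$-Lipschitz in $z$ on the relevant ball. Truncating the series and substituting the approximation of $H(y)$ proves the claim.
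\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
The encoder runs the chain of Lemma \ref{lem:mix}, with $\nabla\tilde W$ replaced by the network of Lemma \ref{lem:drift}. Consider the hybrid chain that uses this network inside $\mathcal B$ and $\nabla\tilde W$ outside. Its path law has relative entropy at most $Th\beta^2\varrho^2/4$ with respect to that of the exact chain. For inverse-polynomial $\varrho$, the two are within $\epsilon/16$ in total variation. The encoder agrees with the hybrid until it exits $\mathcal B$, which has probability at most $\epsilon/8+\epsilon/16$. So the encoder's state at time $T$ is within $\epsilon/2$ of $\nu$.

The last layer outputs $\hat H(y)+\tau\xi$, where $\|\hat H-H\|\le\epsilon\tau/8$ on $\mathcal B$. For $y\sim\nu$, its law is within $\epsilon/4$ of $p*\N(0,\tau^2I)$, where $p=p(\cdot|x)$. Translation by a vector $b$ changes $p$ by at most $\|b\|\,\E_p\|\nabla\log p\|$ in $L^1$. By Lemma \ref{lem:convex},
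\[ \E_p\|\nabla\log p\|\le\E_p\big[\|z\|+M\|G(z)-x\|/\beta^2\big]=O(\sqrt d/\beta^2). \]
Taking $\tau$ to be a small multiple of $\epsilon\beta^2/d$ makes the last error at most $\epsilon/4$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:field} and \ref{lem:swap}: The rotation}\label{app:swap}

\begin{proof}[Proof of Lemma \ref{lem:field}]
The covariance function of $\phi_i$ is $\rho_S(w-w')/(\lambda^2k)$, where $\rho_S(h)=S^{-1}\sum_j\cos(\lambda\langle\omega_j,h\rangle)$. For independent uniform sign vectors, the mean of $\rho_S$ is $\rho(h)=\prod_l\cos(\lambda h_l)$. Every partial derivative of a summand is bounded by $1$, is $\sqrt k$-Lipschitz, and has period $2\pi/\lambda$ in each coordinate. A net of this torus with inverse-polynomial mesh has $e^{O(k\log k)}$ points. By Hoeffding's inequality, with $S=\lceil k^{2B+2}\rceil$ there is a choice for which
\begin{equation}\label{eq:kernel}
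\sup_h|\partial^{\mathbf j}\rho_S(h)-\partial^{\mathbf j}\rho(h)|\le k^{-B}\qquad\text{for all multi-indices }|\mathbf j|\le2r+2.
\end{equation}

For a unit vector $e$ and $1\le j\le r+1$, \eqref{eq:kernel} at $h=0$ and Khintchine's inequality give
\[ \mathrm{Var}(\partial_e^j\phi_i(w))\le\frac{\lambda^{2j}\E\langle\omega,e\rangle^{2j}+k^{j-B}}{\lambda^2k}=O(\lambda^{2j-2}/k). \]
Here $\omega$ is a uniform sign vector, and we used $k^{j-B}\le k^{-j}\le\lambda^{2j}$. With probability $1-o(1)$ all the Gaussian coefficients are at most $k$ in absolute value, and then $(w,e)\mapsto\partial_e^j\phi_i(w)$ is $\poly(k)$-Lipschitz. A union bound over a net of $e^{O(k\log k)}$ pairs $(w,e)$ bounds its supremum by $O(\lambda^{j-1}\sqrt{\log k})$. Polarization gives (i).

For (ii), the variance is immediate. The matrix $\Sigma=(kS)^{-1}\sum_j\omega_j\omega_j^\top$ has trace $1$, and its norm is $O(1/k)$ by the case $j=1$ above.

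For (iii), a derivative of $\rho$ of order at most $2r$ affects at most $2r$ of its factors. At the difference of separated points, it is thus at most $\cos(\lambda\beta_0)^{k/5-2r}=\exp(-\Omega(k^{2\delta}))$ in absolute value. Now use \eqref{eq:kernel} and $\lambda^2k\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
Put $R=\|(u,b)\|$. On the support of $\Xi$ we have $R\le n^2$ and $\|AA^\top-I\|_F\le\sqrt2/n$, so that $A^\dagger:=A^\top(AA^\top)^{-1}=A^\top+O(1/n)$. It follows that $\|\Xi\|\le2n^2$. The derivatives of $\Xi$ up to order six are at most $P$, when $A$ is given the Frobenius norm. The derivatives of $c_1$ vanish unless $R\ge n/2$, and satisfy $\|\nabla^jc_1\|=O(1/(R^j\log n))$.

\emph{Derivatives of $X$.} Fix a point $(u_0,w_0)$ in the support of $X$, and let $A_0=J_\phi(w_0)$. Let $X^0$ be the field obtained on replacing $\phi$ by its linearization at $w_0$. At this point, every term in a derivative of $X-X^0$ of order at most six contains a derivative of $\phi$ of order at least two. For regular $\phi$, these terms total at most $\lambda P=o(1)$.

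The field $X^0$ is $c_2(A_0)c_1(u,b)$ times the affine field $(-b,A_0^\dagger u)$, where $b=\phi(w_0)+A_0(w-w_0)$. This affine field has norm at most $2R$ and Jacobian
\[ \begin{pmatrix}0&-A_0\\A_0^\dagger&0\end{pmatrix}, \]
which is within $O(1/n)$ of an antisymmetric matrix of norm $1$. By the bounds on $c_1$, the product rule adds $O(1/\log n)$ to the Jacobian, and gives $O(1/n)$ for the higher derivatives. This proves the uniform estimates.

\emph{The trajectory.} By Lemma \ref{lem:field}(ii), $\E\|\phi(w)\|^2=n/(\lambda^2k)$ and $\E\|J_\phi J_\phi^\top-I\|_F^2\le2n^2\|\Sigma\|_F^2$. So with probability $1-o(1)$, $\phi$ is regular and
\[ \|\phi(w)\|\le Pk^{-1/2+\delta}=o(\beta_0),\qquad\|J_\phi(w)J_\phi(w)^\top-I\|_F\le P/\sqrt k. \]
The trajectory has length at most $4n^2$, so $J_\phi$ changes along it by at most $\lambda P$ in Frobenius norm. Hence $c_2=1$ throughout. With $b(t)=\phi(w(t))$, the equations of motion give
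\[ \dot u=-c_1b,\qquad\dot b=c_1J_\phi J_\phi^\dagger u=c_1u. \]
Thus $R$ is conserved, $c_1=1$, and $(u,b)$ rotates at unit speed. At time $\pi/2$ we get $u^+=-\phi(w)$ and $\phi(w^+)=u$. Finally, $\dot w(t)=J_\phi(w)^\top u(t)+O(\lambda P)$ and $\int_0^{\pi/2}u(t)\,dt=u-\phi(w)$. This gives the last estimate.
\end{proof}

\section{Proof of Lemma \ref{lem:erase}: Erasure}\label{app:erase}

Fix $u$ and write $\sigma^2=1+\beta_0^2$. We repeatedly use
\begin{equation}\label{eq:shift}
\TV\big(\N(b,s^2I),\N(b',s^2I)\big)\le\|b-b'\|/s.
\end{equation}

\paragraph{Step 1: The displacement depends on finitely many derivatives.}
Let $Z(w)$ be the vector of all partial derivatives of $\phi$ at $w$ of orders $0,\dots,r$, plus an independent $\N(0,\tau^2I)$ vector. Its dimension is polynomial in $k$. Let $T_Z$ be the polynomial of degree $r$ whose derivatives at $0$ are the entries of $Z$. Run the flow defined like $X$, with $T_Z$ in place of $\phi$, from $(u,0)$ for time $\pi/2$. Call the second block of the endpoint $\Delta(Z)$. Since $\Xi$ is bounded, $\|\Delta(Z)\|\le4n^2$ for every $Z$.

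For regular $\phi$ and $\|h\|\le4n^2$, the Taylor remainders of $\phi(w+h)$ and $J_\phi(w+h)$ are at most $P(4n^2\lambda)^r\le Pk^{-3}$. Choose $\tau=k^{-C_1}$, with $C_1=C_1(r)$ so large that, with probability $1-o(1)$, the added noise changes $T_Z$ and its Jacobian by at most $k^{-3}$ on this ball. The two vector fields then differ there by at most $Pk^{-3}$. Since $\|J_X\|\le2$, Gr\"onwall's inequality gives, with probability $1-o(1)$,
\begin{equation}\label{eq:jet}
\|w^+-w-\Delta(Z(w))\|\le Pk^{-3}=o(\beta_0).
\end{equation}
By \eqref{eq:shift}, it suffices to study the density $p_\phi$, given $\phi$, of
\[ y=w+\Delta(Z(w))+\beta_0\xi. \]
Let $\bar p=\E_\phi\,p_\phi$, and let $p_0$ be the density of $\N(0,\sigma^2I)$.

\paragraph{Step 2: $\bar p$ is close to $p_0$.}
When $\phi$ is random, stationarity makes $(Z(w),J_\phi(w))$ independent of $(w,\xi)$. By Lemma \ref{lem:swap} and \eqref{eq:jet}, $\|\Delta(Z(w))-J_\phi(w)^\top u\|=o(1)$ with probability $1-o(1)$. Apply \eqref{eq:shift} to the Gaussian $w+\beta_0\xi$, whose variance is at least $1$. It shows that $\bar p$ is within $o(1)$ of the law of $w+\beta_0\xi+J_\phi(w)^\top u$, which is $\N(0,\sigma^2I+\|u\|^2\Sigma)$. By Pinsker's inequality, this is within $O(\|u\|^2\|\Sigma\|_F)=o(1)$ of $p_0$.

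\paragraph{Step 3: $p_\phi$ is close to $\bar p$.}
Let $Q_y=\N(y/\sigma^2,(\beta_0^2/\sigma^2)I)$, the law of $w$ given $w+\beta_0\xi=y$. Bayes' rule gives
\[ \frac{p_\phi(y)}{p_0(y)}=\E_{w\sim Q_y}L,\qquad L=\exp\Big(\frac{\langle y-w,\Delta\rangle}{\beta_0^2}-\frac{\|\Delta\|^2}{2\beta_0^2}\Big),\qquad\Delta=\Delta(Z(w)), \]
where the expectation includes the noise in $Z$. Put $t=4n^2/\beta_0$, so that $t\to\infty$ and $t^2=o(k)$. Truncate $L$ to
\[ L'=L\cdot\mathbf 1\{\log L\le t^2,\ \|Z(w)\|\le k^{C_2}\}. \]
Under the law that generates $y$, we have $\log L=\langle\xi,\Delta\rangle/\beta_0+\|\Delta\|^2/(2\beta_0^2)$. This exceeds $t^2$ with probability at most $e^{-t^2/8}$. The entries of $Z$ have variance at most $2$, so the second condition holds with probability $1-o(1)$ for some $C_2=C_2(r)$. Thus $U_\phi(y)=\E_{w\sim Q_y}L'$ satisfies
\begin{equation}\label{eq:trunc}
p_0U_\phi\le p_\phi,\qquad\E_\phi\int(p_\phi-p_0U_\phi)=o(1).
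\end{equation}

To bound $\E_\phi U_\phi(y)^2$, draw $w,w'$ independently from $Q_y$, and use independent noise in $Z(w)$ and $Z(w')$. The coordinates of $w-w'$ are independent centered Gaussians with variance $(2-o(1))\beta_0^2$. Each has absolute value in $[\beta_0,2\beta_0]$ with probability at least $1/4$. So $w,w'$ are separated except with probability $e^{-\Omega(k)}$. The exceptional pairs contribute at most $e^{2t^2-\Omega(k)}=o(1)$.

Fix a separated pair. The vector $(Z(w),Z(w'))$ is Gaussian, of polynomial dimension. The two diagonal blocks of its covariance are at least $\tau^2I$. By Lemma \ref{lem:field}(iii), the entries of the off-diagonal blocks are at most $2k^{-B}$. Deleting these blocks therefore changes the inverse covariance and the log-determinant by at most $k^{C_3-B}$, for large $B$. The constants $C_1,C_2,C_3$ depend only on $r$. We choose $B>C_3+2C_2+1$. Then, where both norms are at most $k^{C_2}$, the joint density is at most $1+o(1)$ times the product of its marginals.

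For fixed $y$ and $w$, $L'$ is a nonnegative function of $Z(w)$ that vanishes when $\|Z(w)\|>k^{C_2}$. Writing $\bar U=\E_\phi U_\phi$, we conclude that, uniformly in $y$,
\[ \E_\phi U_\phi(y)^2\le(1+o(1))\bar U(y)^2+o(1),\qquad\text{so}\qquad\E_\phi|U_\phi(y)-\bar U(y)|\le o(1)\,(\bar U(y)+1). \]
Integrate against $p_0$, and use $\int p_0\bar U\le1$ and \eqref{eq:trunc}. This gives $\E_\phi\TV(p_\phi,\bar p)=o(1)$, which with Steps 1 and 2 proves the lemma. \qed

\section{Proofs of Lemmas \ref{lem:lift} and \ref{lem:sim}: Volume-preserving layers}\label{app:sim}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
By Lemma \ref{lem:swap}, $\dv X$ and its first three derivatives are $O(k)$. The map $v\mapsto\sin v$ has norm at most $\sqrt D$ and derivatives of norm at most $1$. So the second component of $Y$ and its first three derivatives are $O(k/\sqrt D)=o(1)$. Also $|\kappa|\le\sqrt e$, and the derivatives of $\kappa$ are $O(D^{-1/2})$. The bounds on $Y$ now follow from those on $X$.

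The variable $\kappa(v)$ has mean $1$ and variance $O(1/D)$, and $v$ moves by $o(1)$ along the flow. With probability $1-o(1)$, therefore, $|\kappa(v(t))-1|\le P/\sqrt D$ throughout. Let $\zeta^0(t)$ be the trajectory of $X$ from $\zeta$. Gr\"onwall's inequality gives $\|\zeta(t)-\zeta^0(t)\|\le P/\sqrt D$. Define
\[ \theta(\zeta)=-\frac{\sqrt e}D\int_0^{\pi/2}(\dv X)(\zeta^0(t))\,dt=O(k/D). \]
Replacing $\zeta(t)$ by $\zeta^0(t)$, and $\sin v(t)$ by $\sin v$, changes $\dot v$ by at most $Pk/D$. Both $P/\sqrt D$ and $Pk/D$ are at most $P/k=o(\beta_0)$. This proves (i).

For a scalar $g\sim\N(0,1)$, the relative entropy of the law of $g+\theta\sin g$ with respect to $\N(0,1)$ is
\[ \E\big[\theta g\sin g+\tfrac12\theta^2\sin^2g-\log(1+\theta\cos g)\big]=O(\theta^2), \]
because $\E[g\sin g]=\E\cos g$. The total over $D$ coordinates is $O(k^2/D)=o(1)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
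\emph{A network for $X$.} Both $\phi$ and $J_\phi$ are sums of polynomially many sinusoids. The cutoffs use squares, $\chi$, and a smooth function equal to $\log$ on $[1,\infty)$. For the inverse, put $E=AA^\top-I$ and apply Gaussian elimination to $I+\chi(n^2\|E\|_F^2/2)E$. This matrix equals $AA^\top$ wherever $c_2\ne0$, and its pivots always lie in $[1/2,2]$. So a smooth activation equal to $1/t$ on that interval suffices, and a polynomial-size network computes $X$ exactly.

\emph{One step.} Let $h=\pi/(2T)$ for a sufficiently large integer $T=\poly(d)$. We construct
\begin{equation}\label{eq:step}
\Psi=\mathrm{id}+hY+\mathcal E,\qquad\|\nabla^j\mathcal E\|\le hd^{-2}\quad(0\le j\le3).
\end{equation}
In case (b), take $\mathcal E=0$. In case (a), for each $i\le D$ and $j\le n+k$, put $g_j=\sqrt e\,X_j/D$ and apply these four coupling layers in order:
\[ \zeta_j\leftarrow\zeta_j+t\sin v_i,\qquad v_i\leftarrow v_i-tg_j(\zeta),\qquad\zeta_j\leftarrow\zeta_j-t\sin v_i,\qquad v_i\leftarrow v_i+tg_j(\zeta). \]
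The terms of order $t$ cancel. At order $t^2$, the block adds $g_j(\zeta)\cos v_i$ to $\zeta_j$ and $-\partial_jg_j(\zeta)\sin v_i$ to $v_i$. Summed over $i$ and $j$, these increments equal $Y$. So the composition $\Psi_t$ of all the blocks has second-order Taylor polynomial $\mathrm{id}+t^2Y$ in $t$.

The map $\Psi_t$ is composed of polynomially many maps $\mathrm{id}+tZ$, where $Z$ and its derivatives up to order six are polynomially bounded. For $|t|$ below a suitable inverse polynomial, every partial composition has spatial Jacobian of norm at most $2$. The chain rule then bounds all mixed derivatives of $\Psi_t$ in $(t,z)$, of orders one to six, by $\poly(d)$. The Taylor remainder and its first three spatial derivatives are thus at most $\poly(d)\,t^3$. Taking $t=\sqrt h$ gives \eqref{eq:step}.

\emph{Iteration.} Let $\Phi$ be the $T$-fold iterate of $\Psi$. It is bijective, because $\Psi-\mathrm{id}$ is a contraction. Since $\|J_Y+J_Y^\top\|=o(1)$, the singular values of $J_\Psi$ are $1\pm o(h)$. Those of every iterate up to $T$ are therefore $1\pm o(1)$. By the chain rule, with norms taken uniformly in space,
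\[ \|\nabla^2\Phi\|=O(T\|\nabla^2\Psi\|)=o(1),\qquad\|\nabla^3\Phi\|=O\big(T\|\nabla^3\Psi\|+T^2\|\nabla^2\Psi\|^2\big)=o(1). \]
Each step differs from the time-$h$ flow by $O(hd^{-2}+h^2P)$. Since $\|J_Y\|=O(1)$, the accumulated error is $O(d^{-2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}: Lower bound}\label{app:low}

\paragraph{The generator.}
A Gaussian $u$ has $\|u\|\le2\sqrt n$ with probability $1-o(1)$. By Lemmas \ref{lem:field}--\ref{lem:erase} and Markov's inequality, we can fix a regular $\phi$ with two properties:
\begin{itemize}
\item The trajectory estimates of Lemma \ref{lem:swap} hold with probability $1-o(1)$ over $(u,w)$.
\item The total variation distance in Lemma \ref{lem:erase} is $o(1)$ on average over $u$.
\end{itemize}
Adding independent noise cannot increase total variation, so the second property holds for all $\beta\ge\beta_0$.

Let $f$ be as in Conjecture \ref{conj}, and define
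\[ F(b)=f(\sgn b)\prod_{i=1}^n\big(1-\chi(n^4b_i^2)\big). \]
This function is smooth, and its derivatives up to order three are at most $P$. It equals $f(\sgn b)$ when $\min_i|b_i|\ge2n^{-2}$. A polynomial-size network computes it exactly: use a smooth sign function that is exact for $|b_i|\ge n^{-2}$, replace the gates of $f$ by multilinear polynomials, and multiply by the displayed product.

Choose $\alpha=n^{-C}$, with $C$ an absolute constant, so that the first three derivatives of $\alpha F\circ\phi$ are $o(1)$. Let $G_0$ be $\Phi$ followed by the coupling layer
\[ (u,w,v)\mapsto\big(u+\alpha F(\phi(w)),\,w,\,v\big), \]
and let $G=G_0-G_0(0)$. By Lemma \ref{lem:sim}, $G$ satisfies Assumption \ref{as:inv} with the stated constants. In case (a), it is a composition of additive couplings. In case (b), it acts on $n+k\le d^a$ coordinates, so \eqref{eq:auto} in that dimension gives $\Lambda=o(d^a)$.

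\paragraph{The observation can be simulated.}
Put $s=\sgn u$ and $\bar x=x+G_0(0)=G_0(z)+\beta\xi$. Set $\theta=0$ in case (b). With probability $1-o(1)$ we have $\min_i|u_i|\ge2n^{-2}$. Since the last layer is $2$-Lipschitz, Lemmas \ref{lem:swap}, \ref{lem:lift} and \ref{lem:sim} give, with probability $1-o(1)$,
\[ \big\|G_0(z)-\big(\alpha f(s),\ w^+,\ v+\theta(u,w)\sin v\big)\big\|=o(\beta). \]
We make three replacements, each changing the law of $(u,\bar x)$ by $o(1)$ in total variation. First, remove the $o(\beta)$ error, using \eqref{eq:shift} conditionally on $z$. Second, conditionally on $(u,w)$, replace the noisy third block by an independent Gaussian, using Lemma \ref{lem:lift}(ii). Third, conditionally on $u$, do the same to the noisy second block, using our choice of $\phi$. Hence $(u,\bar x)$ is within $o(1)$ of $(u,x')$, where
\begin{equation}\label{eq:simulated}
x'=\big(\alpha f(s)+\beta\xi_1,\ \sqrt{1+\beta^2}\,\xi_2\big)
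\end{equation}
and $\xi_1\in\R^n$, $\xi_2\in\R^{d-n}$ are standard Gaussians independent of $u$ and of each other.

\paragraph{The reduction.}
Our choice of $\gamma$ gives $n/\alpha\le k^{\delta/2}\le d^\eta$, so $\beta\le\alpha/n$. With probability $1-o(1)$, the first $n$ coordinates of $x'$ therefore have signs $f(s)$. Define
\[ \mathcal S_x=\big\{(\tilde u,\tilde w,\tilde v):\ \min_i|\tilde u_i|\ge2n^{-2},\ \ f(\sgn\tilde u)=\sgn(\bar x_1,\dots,\bar x_n)\big\}. \]
By the comparison with \eqref{eq:simulated}, the true latent lies in $\mathcal S_x$ with probability $1-o(1)$. That is, $\E_x\,p(\mathcal S_x|x)=1-o(1)$.

Suppose that an efficient encoder has $\E_x\,q(\mathcal S_x|x)\ge c>0$ for infinitely many $d$. Since $1/d<2n^{-2}$, the first $n$ signs output by its circuit form a preimage of $\sgn(\bar x_1,\dots,\bar x_n)$ with probability at least $c-o(1)$. Run the circuit on $x'-G_0(0)$ instead. It then finds a preimage of $f(s)$, for uniform $s$, with probability at least $c-o(1)$.

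By averaging, fix $\xi_1$, $\xi_2$ and the circuit's random bits. Each input coordinate now depends on at most one bit of $f(s)$, so its rounded values can be hardwired. As $d=\poly(n)$, this gives polynomial-size circuits that invert $f$ with constant probability for infinitely many $n$, contrary to Conjecture \ref{conj}. Therefore $\E_x\,q(\mathcal S_x|x)=o(1)$, and
\[ \E_x\,\TV\big(q(z|x),p(z|x)\big)\ge\E_x\big[p(\mathcal S_x|x)-q(\mathcal S_x|x)\big]=1-o(1). \]
This proves Theorem \ref{thm:low}. \qed

\end{document}
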